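\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf
Optimal Vibration Damping of Lossless Negative Imaginary Systems and An Exact Single-Loop Negative Imaginary Synthesis Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines how far negative imaginary controllers of unrestricted order can lower the resonance peaks of a strictly proper lossless negative imaginary plant. First, for a plant of full normal rank and any fixed admissible controller feedthrough, the infimum of the $H_\infty$ norm of the closed-loop compliance, normalized by the static stiffness of plant and feedthrough, is shown to be exactly $2$. The numbers of modes and channels are arbitrary, and non-symmetric plants and poles at zero are allowed. The exact cost of limiting the DC gain of the controller is also found, and an explicit recursion approaches the optimum. Second, among scalar strictly proper negative imaginary plants, the value $2$ is shown to occur only for the lossless ones. Third, for a non-gyroscopic undamped structure with one actuator-sensor pair, a disturbance and a response at arbitrary locations are considered. An $H_\infty$ bound on this scalar channel can be met by a negative imaginary controller with given gains at zero and infinity if and only if finitely many scalar inequalities hold and two explicit Hankel matrices are positive definite. Two examples illustrate the results.
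\end{abstract}

\section{Introduction}

A flexible structure with colocated force actuators and position sensors has a negative imaginary (NI) transfer matrix \cite{lanzon2008,petersen2010}. When the structure is undamped, the transfer matrix is lossless NI. This class was introduced in \cite{xiong2012} and extended to poles at zero and infinity in \cite{liu2016}. Article \cite{liuchen} studied its partial-fraction expansion and its relation to lossless positive real matrices, and gave a state-space test that allows poles at zero. The motivating application is the control of undamped structures.

The standard damping controllers for such structures are themselves NI. They include positive position feedback \cite{fanson}, resonant control and integral resonant control, see \cite{petersen2010}. Unmodeled modes cannot destabilize a strictly NI controller as long as a DC gain condition holds \cite{lanzon2008,petersen2010}, and converse theorems show that the NI property is needed for robustness of this kind \cite{khong}. These results concern stability. They leave open how much damping an NI controller can deliver.

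Exact answers are known for one mode and a fixed controller structure. The $H_\infty$-optimal resistive-inductive piezoelectric shunt was found in \cite{soltani}, and the optimal second-order positive position feedback in \cite{dietrich}. For several modes, designs have been computed by matrix inequalities \cite{berardengo,lee} or by projecting an unconstrained design onto the NI class \cite{mabrok}. Such designs do not show what a controller of higher order could achieve. For lossless positive real plants, some unconstrained optimal control problems have closed-form solutions \cite{pates}. To our knowledge, the smallest resonance peak that NI controllers can achieve on a multi-mode structure has not been determined.

In this paper, the problem is solved for strictly proper lossless NI plants in two settings. In the first, the disturbances and responses are at the actuators, and there may be any number of independent actuators. Theorem \ref{th:1} gives the optimal peak, normalized by the static stiffness, in closed form. For a scalar plant $G$ without a pole at zero, it states that
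\begin{equation*}
\inf_{K}\Big\|\frac{G}{1-KG}\Big\|_\infty=2\,G(0),
\end{equation*}
where $K$ ranges over all strictly proper stabilizing NI controllers. Thus the resonances can be lowered to any level above twice the static deflection, and no further, whatever the number and spacing of the modes. In the second setting, the structure is non-gyroscopic and has one actuator-sensor pair, while one disturbance and one response are placed anywhere on it. Theorem \ref{th:2} gives a finite, necessary and sufficient test for the existence of an NI controller that meets an $H_\infty$ bound.

Section \ref{sec:pre} contains the definitions and four lemmas. Section \ref{sec:col} treats the first setting and characterizes scalar lossless NI systems by their optimal performance. Section \ref{sec:lemma} proves the synthesis lemma for the second setting, and Section \ref{sec:con} lists what remains open.

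\textit{Notation:} For a square matrix $A$, $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2j)$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is its supremum over the imaginary axis. The unit vectors are $e_i$. A rational matrix is stable if it is proper and has no poles in $\re s\geq0$. The set $\mathcal{A}$ consists of the scalar functions that are analytic on a neighborhood of $\{\re s\geq0\}\cup\{\infty\}$ and real for $s\geq0$. Plants and controllers are proper and real-rational.

\section{Preliminary results}
\label{sec:pre}
This section recalls the NI property, relates scalar NI functions to a moment problem, and derives an inequality that every NI controller of a lossless plant must obey.

\subsection{Negative imaginary transfer function matrices}

\begin{definition}\cite{liu2016,liuchen}
A square proper real-rational matrix $G(s)$ is NI if
\begin{enumerate}
\item it has no poles in $\re s>0$;
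\item $\im G(j\omega)\leq0$ whenever $\omega>0$ and $j\omega$ is not a pole;
\item each pole $j\omega_0$ with $\omega_0>0$ is simple, and the residue of $jG$ there is positive semidefinite Hermitian;
\item a pole at zero is at most double, and $\lim_{s\to0}s^2G(s)$ is positive semidefinite Hermitian.
\end{enumerate}
It is lossless NI if, in addition, equality holds in condition 2. It is strictly NI (SNI) if it is stable and $\im G(j\omega)<0$ for all $\omega>0$.
\end{definition}

A real-rational matrix $F$ is positive real if it is analytic with $\re F\geq0$ in $\re s>0$. Equivalently, it is analytic there, $\re F(j\omega)\geq0$ off its poles, and its poles on the imaginary axis and at infinity are simple with positive semidefinite Hermitian residues. Inversion and the removal of a pole at zero preserve this property \cite{anderson}. A proper $G$ is NI if and only if $G(\infty)$ is symmetric and $s[G(s)-G(\infty)]$ is positive real \cite{liu2016}.

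\begin{lemma}
\label{lem:1}
Let $G$ be strictly proper and NI, with $\det G\not\equiv0$. Then
\begin{equation}
\label{eq:stiff}
G(s)^{-1}=\Lambda+sF(s),
\end{equation}
where $\Lambda=\Lambda^T\geq0$, and $F$ is positive real with no pole at zero.
\end{lemma}
\begin{proof}
The matrix $(sG)^{-1}$ is positive real. Let $\Lambda$ be its residue at zero, and let $F=(sG)^{-1}-\Lambda/s$.
\end{proof}

We call $\Lambda$ the static stiffness of $G$. It equals $G(0)^{-1}$ when $G$ has no pole at zero, and it is singular otherwise.

\subsection{Moments of scalar negative imaginary functions}
Consider functions $f\in\mathcal{A}$ that satisfy
\begin{equation}
\label{eq:exp}
f(0)=\mu_0,\quad f(s)=\sum_{i=1}^{r}\frac{(-1)^{i-1}\mu_i}{s^{2i}}+O(s^{-2r-1})
\end{equation}
as $s\to\infty$, where $r\geq0$. The next two lemmas are forms of the classical dispersion relations and of the truncated Stieltjes moment problem \cite{krein,bernland}. We prove the versions needed here.

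\begin{lemma}
\label{lem:2}
If $f\in\mathcal{A}$ satisfies \eqref{eq:exp}, then
\begin{equation*}
\mu_i=-\frac{2}{\pi}\int_0^\infty\omega^{2i}\im f(j\omega)\,\frac{d\omega}{\omega},\qquad 0\leq i\leq r.
\end{equation*}
\end{lemma}
\begin{proof}
For $i=0$, integrate $f(s)/s$ around the right half-plane, indented at zero. The large arc contributes nothing, so $2j\int_0^\infty\im f(j\omega)\,d\omega/\omega+j\pi f(0)=0$. If $r\geq1$, then $\mu_1-s^2f$ satisfies \eqref{eq:exp} with $r-1$ and the data $\mu_1,\dots,\mu_r$. Its imaginary part at $j\omega$ is $\omega^2\im f(j\omega)$. The result follows by induction.
\end{proof}

For $r=2\nu$ with $\nu\geq1$, define the Hankel matrices
\begin{equation}
\label{eq:hankel}
H_0=[\mu_{i+l}]_{i,l=0}^{\nu},\qquad H_1=[\mu_{i+l-1}]_{i,l=1}^{\nu}.
\end{equation}

\begin{lemma}
\label{lem:3}
If $H_0>0$ and $H_1>0$, then some rational SNI function $f$ satisfies \eqref{eq:exp} with $r=2\nu$.
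\end{lemma}
\begin{proof}
Let $H_2=[\mu_{i+l}]_{i,l=1}^{\nu}$, $h=H_1e_1$ and $A=H_1^{-1}H_2$. The condition $H_0>0$ means that $H_2>0$ and $\mu_0>h^TH_2^{-1}h$. We have $A^TH_1=H_1A$, and $Ae_i=e_{i+1}$ for $i<\nu$. Hence $e_1^TH_1A^{i-1}e_1=\mu_i$ for $1\leq i\leq2\nu$. With $L_0=s^2H_1+H_2$, the even function
\begin{equation*}
f_0=h^TL_0^{-1}h=e_1^TH_1(s^2I+A)^{-1}e_1
\end{equation*}
therefore has the required expansion at infinity.

Define the even polynomials $a=\det(s^2I+A)$ and $b=a\,e_\nu^TL_0^{-1}e_\nu$. Since $A$ is a companion matrix, $e_\nu^TL_0^{-1}h=\pm1/a$. For $0<\kappa_0<a(0)/b(0)$, put $\kappa=\kappa_0/(s+1)$ and $L=L_0-\kappa e_\nu e_\nu^T$. Then $L(0)>0$, $\det L=(a-b\kappa)\det H_1$, and
\begin{equation*}
f:=h^TL^{-1}h=f_0+\frac{\kappa}{a(a-b\kappa)}.
\end{equation*}
Thus $f-f_0=O(s^{-4\nu-1})$. As $\kappa_0$ runs through its interval, $f(0)$ runs from $h^TH_2^{-1}h$ to $+\infty$. Choose $\kappa_0$ so that $f(0)=\mu_0$.

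Suppose that $L(s)x=0$ with $\re s\geq0$ and $x\neq0$. Then $s\neq0$, and
\begin{equation*}
s\,x^*H_1x+\frac1s\,x^*L(0)x+\frac{\kappa_0}{s+1}|x_\nu|^2=0.
\end{equation*}
Taking real parts gives $x_\nu=0$, and so $Ax=-s^2x$. This is impossible, because $A$ moves the last nonzero entry of $x$ down by one place. Hence $f$ is stable. Finally, $\im f=\im\kappa/|a-b\kappa|^2<0$ at $s=j\omega$, $\omega>0$.
\end{proof}

\subsection{Feedback around a lossless negative imaginary plant}
Let a strictly proper plant $G$ be connected in positive feedback with a controller $K$. The closed-loop compliance is
\begin{equation*}
Z_K=G(I-KG)^{-1}.
\end{equation*}
We say that $K$ stabilizes $G$ if the loop is internally stable, that is, if $Z_K$, $KZ_K$, $Z_KK$ and $K+KZ_KK$ are stable. For stable $K$, this holds exactly when $Z_K$ is stable.

\begin{lemma}
\label{lem:4}
Let $G$ be strictly proper and lossless NI, with $\det G\not\equiv0$. Let $K$ be an NI controller that stabilizes $G$. Then $K$ has no pole at zero, $K(\infty)\leq K(0)<\Lambda$, and
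\begin{equation}
\label{eq:law}
\tr\,[\Lambda-K(0)]^{-1}<\|Z_K\|_\infty^2\,\tr\,[K(0)-K(\infty)].
\end{equation}
\end{lemma}
\begin{proof}
Write $Z=Z_K$. We have $Z^{-1}=G^{-1}-K$, and $G(j\omega)$ is Hermitian. Hence, at all but finitely many frequencies,
\begin{equation}
\label{eq:imz}
\im Z=Z(\im K)Z^*.
\end{equation}
So the stable matrix $Z$ is NI. By Lemma \ref{lem:1}, $Z^{-1}$ is analytic and positive semidefinite at zero. Therefore $K$ is analytic at zero, and $Z(0)=[\Lambda-K(0)]^{-1}>0$. Since $s[K-K(\infty)]$ is positive real, letting $s\downarrow0$ gives $K(0)\geq K(\infty)$.

The partial-fraction expansion of $\tr K$ consists of a stable part and terms $r_i/(s^2+\omega_i^2)$ with $r_i\geq0$. These terms are real on the imaginary axis and nonnegative at zero. Lemma \ref{lem:2} with $r=0$, together with \eqref{eq:imz}, gives
\begin{align*}
\tr\,[K(0)-K(\infty)]&\geq\frac2\pi\int_0^\infty\tr\,[-\im K]\,\frac{d\omega}{\omega},\\
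\tr Z(0)&=\frac2\pi\int_0^\infty\tr\,[Z^*Z(-\im K)]\,\frac{d\omega}{\omega}.
\end{align*}
The second integrand is at most $\|Z(j\omega)\|^2$ times the first. The first is rational in $\omega$, and it is not identically zero because $\tr Z(0)>0$. Since $Z(j\omega)\to0$ as $\omega\to\infty$, the strict inequality \eqref{eq:law} follows.
\end{proof}

\begin{remark}
Inequality \eqref{eq:law} is a sum-rule bound in the tradition of \cite{fano,bernland}. Losslessness is used only in \eqref{eq:imz}, which says that all dissipation takes place in the controller.
\end{remark}

\section{Optimal damping of the colocated compliance}
\label{sec:col}
This section shows that the bound obtained from Lemma \ref{lem:4} is sharp for each individual lossless plant.

Fix the controller feedthrough $D=D^T<\Lambda$. By Lemma \ref{lem:4}, no other value can occur for a lossless plant. The feedthrough acts as a spring of stiffness $-D$, so we normalize by
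\begin{equation*}
M=(\Lambda-D)^{1/2}.
\end{equation*}
The number $\|MZ_KM\|_\infty$ is the resonance peak relative to the static compliance of the plant with this spring attached. It does not depend on the coordinates chosen for the actuators. Strictly proper controllers correspond to $D=0$ and $M=G(0)^{-1/2}$.

Let $\mathcal{K}$ be the set of NI controllers that stabilize $G$ and satisfy $K(\infty)=D$. Let $\mathcal{K}_g$ be the subset of those that have no pole at zero and satisfy $K(0)-D\leq gM^2$.

\begin{theorem}
\label{th:1}
Let $G$ be a strictly proper $m\times m$ NI matrix with $\det G\not\equiv0$. Let $D=D^T<\Lambda$ and $0<g\leq1/2$.
\begin{enumerate}
\item Choose $\delta,\rho>0$ with $\rho^2<(1-g)(g-\delta)$, and define
\begin{equation}
\label{eq:rec}
\begin{aligned}
K_1&=D+\frac{\delta}{s+1}M^2,\\
K_{l+1}&=K_1+\rho^2M^2Z_{K_l}M^2.
\end{aligned}
\end{equation}
Then every $K_l$ is SNI and belongs to $\mathcal{K}_g$, and $\lim_{l\to\infty}\|MZ_{K_l}M\|_\infty\leq1/\rho$.
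\item If $G$ is lossless NI, then
\begin{align*}
\inf_{K\in\mathcal{K}}\|MZ_KM\|_\infty&=2,\\
\inf_{K\in\mathcal{K}_g}\|MZ_KM\|_\infty&=\frac{1}{\sqrt{g(1-g)}},
\end{align*}
and no rational controller attains either infimum.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $G$ by $MGM$ and $K$ by $M^{-1}KM^{-1}$. This preserves stability and the NI, lossless NI and SNI properties, and it turns $Z_K$ into $MZ_KM$. So we may assume that $M=I$.

(Part 1) By \eqref{eq:stiff},
\begin{equation*}
R:=G^{-1}-K_1=(1-\delta)I+s\Big[F+\frac{\delta}{s+1}I\Big].
\end{equation*}
The arithmetic-geometric mean inequality gives $2\rho<1-\delta$. Hence, for $t\in[-2\rho,2\rho]$ and $\re s>0$,
\begin{equation*}
\re\frac{R(s)-tI}{s}\geq\frac{\delta}{|s+1|^2}I.
\end{equation*}
Thus $S_t=(R-tI)^{-1}$ satisfies $\|sS_t(s)\|\leq|s+1|^2/\delta$ in $\re s>0$. It is analytic at zero, since $R(0)=(1-\delta)I$. It is strictly proper, since $S_t=Z_{K_1+tI}$. Therefore $S_t$ is stable.

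For $\omega>0$, we have $\im R(j\omega)>0$ off the poles of $R$, and so $\im S_t(j\omega)\leq0$. The identity $S_{t'}=S_t[I-(t'-t)S_t]^{-1}$ shows that $t\mapsto S_t$ is continuous in the norm $\|\cdot\|_\infty$.

The recursion \eqref{eq:rec} reads $Z_{K_1}=R^{-1}$ and $Z_{K_{l+1}}=(R-\rho^2Z_{K_l})^{-1}$. The corresponding scalar recursion, $z_1=1/x$ and $z_{l+1}=1/(x-\rho^2z_l)$, is solved by
\begin{equation*}
z_l(x)=e_1^T(xI-\rho J_l)^{-1}e_1=\int\frac{d\sigma_l(t)}{x-t}.
\end{equation*}
Here $J_l$ is the $l\times l$ matrix with ones next to the diagonal and zeros elsewhere, and $\sigma_l$ is a finitely supported probability measure on $[-2\rho,2\rho]$. Substituting $R$ for $x$ gives the partial-fraction expansion
\begin{equation}
\label{eq:avg}
Z_{K_l}=\int S_t\,d\sigma_l(t).
\end{equation}
So every $Z_{K_l}$ is stable, strictly proper and NI. Hence every $K_l$ is SNI, stabilizes $G$, and has feedthrough $D$. Moreover, $K_l(0)-D=g_lI$, where $g_1=\delta$ and $g_{l+1}=\delta+\rho^2/(1-g_l)$. By induction, $g_l<g$. Thus $K_l\in\mathcal{K}_g$.

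Each moment $\rho^ie_1^TJ_l^ie_1$ of $\sigma_l$ is constant for large $l$. Hence $\sigma_l$ converges weakly to a probability measure $\sigma$ on $[-2\rho,2\rho]$. Off this interval, $z(x)=\int(x-t)^{-1}d\sigma(t)$ satisfies
\begin{equation*}
x=\frac{1}{z(x)}+\rho^2z(x).
\end{equation*}
If $|z(x)|=1/\rho$, this equation forces $x\in[-2\rho,2\rho]$. Since $z$ vanishes at infinity, $|z|<1/\rho$ everywhere off the interval.

By \eqref{eq:avg} and the continuity of $t\mapsto S_t$, $Z_{K_l}$ converges in $\|\cdot\|_\infty$ to $\int S_t\,d\sigma(t)$. For all but finitely many $\omega>0$, the value of this limit at $j\omega$ is $z(R(j\omega))$. Von Neumann's inequality \cite{vonneumann}, in its half-plane form, states that $\|\phi(A)\|\leq\sup|\phi|$ when $\im A>0$ and $\phi$ is analytic and bounded in the upper half-plane. It gives $\|z(R(j\omega))\|\leq1/\rho$, which proves part 1.

(Part 2) Let $K\in\mathcal{K}$, and let $\bar g=\frac1m\tr\,[K(0)-D]$. Lemma \ref{lem:4} gives $0<\bar g<1$. By convexity of $x\mapsto1/x$, the left side of \eqref{eq:law} is at least $m/(1-\bar g)$. Hence
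\begin{equation*}
\|Z_K\|_\infty^2>\frac{1}{\bar g(1-\bar g)}\geq4.
\end{equation*}
If $K\in\mathcal{K}_g$, then $\bar g\leq g\leq1/2$, so $\|Z_K\|_\infty^2>1/[g(1-g)]$. Conversely, in part 1 we can let $\delta\to0$ and $\rho^2\to g(1-g)$. This gives the second infimum, and $g=1/2$ gives the first.
\end{proof}

\begin{remark}
Unlike the tuning rules in \cite{soltani,dietrich}, Theorem \ref{th:1} restricts neither the number of modes nor the order of the controller. The controller $K_l$ is a first-order term in parallel with a chain of $l-1$ coupled, lightly damped copies of the plant, and $\sigma$ is the semicircle law. Coupling a structure to an analog of itself \cite{alessandroni} and distributing the tuning of many absorbers \cite{igusa} are known design ideas. The recursion \eqref{eq:rec} combines them with the weights that approach the optimum.
\end{remark}

\begin{remark}
The limit is caused by the NI constraint. With $D=-\kappa I$ and $\kappa>0$, part 1 gives a stable $K$ with $\|Z_K\|_\infty<3/\kappa$. Since $Z_K$ is strictly proper, the same holds for $K/(1+\epsilon s)$ when $\epsilon>0$ is small. So strictly proper controllers that are not NI can make the peak arbitrarily small.
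\end{remark}

\begin{remark}
\label{rem:unw}
For a lossless plant without the normalization, the same arguments give
\begin{equation*}
\frac{2m}{\tr(\Lambda-D)}\leq\inf_{K\in\mathcal{K}}\|Z_K\|_\infty\leq\frac{2}{\lambda_{\min}(\Lambda-D)}.
\end{equation*}
The two sides agree when $\Lambda-D$ is a multiple of $I$.
\end{remark}

For scalar plants, the value found in Theorem \ref{th:1} characterizes losslessness.

\begin{corollary}
Let $G\not\equiv0$ be a scalar strictly proper NI function, and let $D<\Lambda$. Then $\inf_{K\in\mathcal{K}}\|Z_K\|_\infty\leq2/(\Lambda-D)$, with equality if and only if $G$ is lossless NI.
\end{corollary}
\begin{proof}
By Theorem \ref{th:1}, it remains to prove strict inequality when $G$ is not lossless. Scale so that $\Lambda-D=1$, and put
\begin{equation*}
\Pi=G^{-1}-D=1+sF,\qquad
\varphi(\omega)=\frac{\im\Pi(j\omega)}{1+|\Pi(j\omega)|^2}.
\end{equation*}
The function $\varphi$ is rational, odd and bounded, and it vanishes at infinity. For $\omega>0$ it is nonnegative and not identically zero. Let $\psi$ be twice the stable part of the odd real-rational function that equals $-j\varphi(\omega)$ at $s=j\omega$. Then $\psi$ is strictly proper, $\im\psi(j\omega)=-\varphi(\omega)$, and $\psi(0)>0$ by Lemma \ref{lem:2}.

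Let $B=\|\psi\|_\infty+2$, $\epsilon=1/[32(1+B^2)]$ and $\tilde\Pi=\Pi+\epsilon\psi$. Then $\im\tilde\Pi\geq\frac12\im\Pi$ for $\omega>0$. The residues of $\tilde\Pi/s$ and $\Pi/s$ agree at infinity and at the nonzero imaginary poles. At zero, $\tilde\Pi/s$ has residue $c=1+\epsilon\psi(0)>1$. So $\tilde\Pi/s$ is positive real, and $1/\tilde\Pi$ is a strictly proper NI plant with static stiffness $c$.

Apply part 1 of Theorem \ref{th:1} to this plant, with zero feedthrough, $g=1/2$ and $\rho\geq1/4$. By \eqref{eq:avg},
\begin{equation*}
K_{l+1}=K_1+\rho^2c\int\frac{d\sigma_l(t)}{R-t},\qquad R=\frac{\tilde\Pi}{c}-\frac{\delta}{s+1}.
\end{equation*}
For $\omega>0$ we have $c\im R\geq\frac12\im\Pi$ and
\begin{equation*}
|R-t|^2\leq(|\Pi|+B)^2\leq(1+B^2)(1+|\Pi|^2).
\end{equation*}
Hence $\im K_{l+1}\leq\im K_1-\epsilon\varphi$, so $K=D+K_{l+1}-\epsilon\psi$ is SNI. Since $G^{-1}-K=\tilde\Pi-K_{l+1}$, the two loops have the same compliance. It is stable, and its norm can be made smaller than any number above $2/c$. As $c>1$, the proof is complete.
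\end{proof}

\begin{example}
For $G=\sum_i b_i^2/(s^2+\omega_i^2)$ with all $\omega_i>0$, the optimal peak under strictly proper NI control is $2\sum_i b_i^2/\omega_i^2$. Next, require that the controller not soften the structure, so $K(0)\leq0$, and let $K(\infty)=-\kappa^2\Lambda$ with $0<\kappa\leq1$. Then $g=\kappa^2/(1+\kappa^2)$, and the optimal peak is $G(0)/\kappa$.

The plant $1/s^2+1/(s^2+1)$, which is the strictly proper part of an example in \cite{liuchen}, has $\Lambda=0$. Its optimal peak is $2/|D|$ for every $D<0$.

The gyroscopic plant $(s^2I+s\Gamma+I)^{-1}$, with $\Gamma=-\Gamma^T$, is lossless NI with $\Lambda=I$. Its optimal peak under strictly proper NI control is $2$ for every $\Gamma$.
\end{example}

\section{Negative imaginary synthesis lemma in Hankel matrix conditions}
\label{sec:lemma}
In this section there is one control loop, and the disturbance and the response may be located elsewhere. Let $G\not\equiv0$ be scalar, strictly proper and lossless NI. Since $G(s)=G(-s)$ \cite[Lemma 3]{liuchen}, we can write $G=n/d$ with coprime even real polynomials and $\deg d=2\nu$. The aim is to achieve $\|WT_K\|_\infty<\gamma$, where
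\begin{equation}
\label{eq:T}
T_K=\frac{\alpha+\beta K}{d-nK}.
\end{equation}
Here $\alpha$ and $\beta$ are even real polynomials, and $W\not\equiv0$ is a real polynomial. We assume that
\begin{equation}
\label{eq:ass}
\deg(W\alpha),\ \deg(W\beta)\leq2\nu,\qquad N:=\alpha n+\beta d\not\equiv0.
\end{equation}
The first condition makes $WT_K$ proper. The second says that $T_K$ depends on $K$.

For instance, consider the undamped structure
\begin{equation*}
\ddot q+\Omega q=bu+b_1u_1,\qquad y=b^Tq,\qquad y_1=c_1^Tq,
\end{equation*}
where $\Omega=\Omega^T\geq0$ and $(\Omega,b)$ is controllable. With $u=Ky$, the map from $u_1$ to $y_1$ is $c_1^T(s^2I+\Omega-Kbb^T)^{-1}b_1$. By Cramer's rule, it has the form \eqref{eq:T} with $\deg\alpha,\deg\beta\leq2\nu-2$. The choices $W=1,s,s^2$ give the displacement, the velocity and the acceleration.

Choose even real polynomials $X$ and $Y$, of degree less than $2\nu$, with $dX-nY=1$. Define the polynomial $\tau$ and the Youla parameter $\Delta_K$ by
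\begin{equation*}
\tau=\alpha X+\beta Y,\qquad \Delta_K=\frac{KX-Y}{d-nK}.
\end{equation*}
For any $K$ and any constant gain $k$, direct calculation gives
\begin{gather}
\frac{1}{d-nK}=X+n\Delta_K,\quad \frac{K}{d-nK}=Y+d\Delta_K,\label{eq:youla}\\
T_K=\tau+N\Delta_K,\quad
\Delta_K-\Delta_k=\frac{K-k}{(d-nK)(d-nk)}.\label{eq:diff}
\end{gather}

At each frequency, the norm bound and the NI inequality together confine $T_K$ to a half-disk. The following map opens this half-disk into a half-plane, and so merges the two constraints into one:
\begin{equation*}
E(T)=\frac{T}{1+wT^2},\qquad w(s)=\frac{W(s)W(-s)}{\gamma^2}.
\end{equation*}
It satisfies
\begin{equation}
\label{eq:theta}
\begin{gathered}
E(T)-E(T')=\Theta(T,T')\,(T-T'),\\
\Theta(T,T')=\frac{1-wTT'}{(1+wT^2)(1+wT'^2)}.
\end{gathered}
\end{equation}
The factor $\Theta$ is finite and nonzero wherever $|wT^2|<1$ and $|wT'^2|<1$. On the imaginary axis we have $w\geq0$, so $|wT^2|<1$ implies $\Theta(T,\bar T)>0$.

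We prescribe $K(\infty)=k_\infty$ and $K(0)=k_0$. By Lemma \ref{lem:4}, only $k_\infty<k_0<\Lambda$ can occur. Note that $d(0)-n(0)k_0=n(0)(\Lambda-k_0)\neq0$.

Suppose that condition 1 of the theorem below holds. Then $1+w\tau^2$ and $N$ are coprime, so there is a unique polynomial $v$ with
\begin{equation*}
(1+w\tau^2)\,v\equiv\tau\pmod N,\qquad \deg v<\deg N.
\end{equation*}
It is real and even, and it is zero if $N$ is constant. Put $\Phi_k=[E(T_k)-v]/N$, and define $\phi_\infty$ and the numbers $\mu_i$ by
\begin{equation}
\label{eq:mu}
\begin{gathered}
\Phi_{k_\infty}(s)=\phi_\infty+\sum_{i\geq1}\frac{(-1)^{i-1}\mu_i}{s^{2i}}\quad(s\to\infty),\\
\mu_0=\Phi_{k_0}(0)-\phi_\infty.
\end{gathered}
\end{equation}

\begin{theorem}
\label{th:2}
Let $G=n/d\not\equiv0$ be scalar, strictly proper and lossless NI, and let $\alpha,\beta,W$ be as above, satisfying \eqref{eq:ass}. Let $k_\infty<k_0<\Lambda$ and $\gamma>0$. There is a stabilizing NI controller with
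\begin{equation*}
K(\infty)=k_\infty,\qquad K(0)=k_0,\qquad \|WT_K\|_\infty<\gamma
\end{equation*}
if and only if
\begin{enumerate}
\item $|w\tau^2|<1$ at every zero of $N$, $|wT_{k_0}^2|<1$ at $s=0$, and $|wT_{k_\infty}^2|<1$ at $s=\infty$;
\item the Hankel matrices \eqref{eq:hankel} formed from \eqref{eq:mu} satisfy $H_0>0$ and $H_1>0$.
\end{enumerate}
In that case, the controller can be chosen SNI.
\end{theorem}

\begin{proof}
Both directions use the same three identities. If $T=\tau+N\Delta$ and $\Phi=[E(T)-v]/N$, then \eqref{eq:theta} gives
\begin{align}
\Phi&=\Theta(T,\tau)\,\Delta+[E(\tau)-v]/N,\label{eq:i1}\\
\Phi-\Phi_k&=\Theta(T,T_k)\,(\Delta-\Delta_k),\label{eq:i2}\\
\im\Phi&=\Theta(T,\bar T)\im\Delta\qquad(s=j\omega).\label{eq:i3}
\end{align}
The last one uses that $w,\tau,v$ and $N$ are real on the imaginary axis. Under condition 1, the last term of \eqref{eq:i1} is analytic at the zeros of $N$. In particular, $\Phi_{k_0}$ is then analytic at zero even if $N(0)=0$. Also, $\Phi_{k_\infty}$ is even and proper. So \eqref{eq:mu} is well defined.

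(Necessity) Let $K=p/q$, in lowest terms, be such a controller, and write $T=T_K$ and $\Delta=\Delta_K$. The polynomial $dq-np$ is Hurwitz. Hence $\Delta$ is stable and strictly proper, and $wT^2$ is stable. On the imaginary axis, $|wT^2|=|WT|^2/\gamma^2$. By the maximum principle, $|wT^2|<1$ in $\re s\geq0$ and at infinity. By \eqref{eq:diff},
\begin{equation}
\label{eq:ends}
\Delta(0)=\Delta_{k_0}(0),\qquad \Delta-\Delta_{k_\infty}=O(s^{-4\nu-1}).
\end{equation}
So $T(0)=T_{k_0}(0)$. Since $\deg(WN)\leq4\nu$, we also have $W(T-T_{k_\infty})\to0$ at infinity. Moreover, $T=\tau$ at the zeros of $N$ in $\re s\geq0$, and both $N$ and $w\tau^2$ are even. This proves condition 1.

By \eqref{eq:i1}, $\Phi$ has no poles in $\re s\geq0$. By \eqref{eq:i2} and \eqref{eq:ends},
\begin{equation}
\label{eq:phiends}
\Phi(0)=\Phi_{k_0}(0),\qquad \Phi-\Phi_{k_\infty}=O(s^{-4\nu-1}).
\end{equation}
Thus $\Phi-\phi_\infty$ satisfies \eqref{eq:exp} with $r=2\nu$.

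For $\omega>0$, we have $\im\Delta=\im K/|d-nK|^2\leq0$. If $\im\Delta$ vanished identically, then $\Delta$ would be even, stable and strictly proper, and hence zero. By \eqref{eq:youla}, the nonzero strictly proper function $1/(d-nK)$ would then be a polynomial, which is impossible. So \eqref{eq:i3} shows that $-\im\Phi(j\omega)>0$ for all but finitely many $\omega>0$. By Lemma \ref{lem:2}, $H_0$ and $H_1$ are the Gram matrices of $1,\omega^2,\dots,\omega^{2\nu}$ and of $\omega,\omega^3,\dots,\omega^{2\nu-1}$ for the weight $-2\im\Phi(j\omega)/(\pi\omega)$. This proves condition 2.

(Sufficiency) We construct in turn a closed loop, an analytic controller and a rational controller.

\emph{Step 1.} By Lemma \ref{lem:3}, there is a rational SNI function $\Phi$ satisfying \eqref{eq:phiends}. Put
\begin{equation*}
Q=v+N\Phi,\qquad P=1-4wQ^2.
\end{equation*}
Then $Q=E(\tau)$ at the zeros of $N$ in $\re s\geq0$, $Q=E(T_{k_0})$ at zero, and $W[Q-E(T_{k_\infty})]\to0$ at infinity. In particular, $Q$ and $P$ are stable. Now
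\begin{equation*}
1-4wE(T)^2=\Big(\frac{1-wT^2}{1+wT^2}\Big)^2,
\end{equation*}
and this number lies outside $(-\infty,0]$ when $|wT^2|<1$. By condition 1, $P\notin(-\infty,0]$ at zero, at infinity and at the imaginary zeros of $N$. At every other point of the imaginary axis, $Q$ is not real and $w\geq0$, so again $P\notin(-\infty,0]$. The closed curve $P(j\omega)$ therefore has winding number zero about each point of $(-\infty,0]$. By the argument principle, $P$ omits $(-\infty,0]$ in the whole right half-plane.

Using the principal square root, define
\begin{equation}
\label{eq:Tsol}
T=\frac{2Q}{1+\sqrt P}\in\mathcal{A}.
\end{equation}
Then $wT^2=(1-\sqrt P)/(1+\sqrt P)$. Hence $E(T)=Q$, and $|wT^2|<1$ in $\re s\geq0$ and at infinity. In particular, $\|WT\|_\infty<\gamma$.

\emph{Step 2.} Let $\Delta=(T-\tau)/N$, so that \eqref{eq:i1}--\eqref{eq:i3} hold. By condition 1, the factors $\Theta$ in \eqref{eq:i1} and \eqref{eq:i2} are finite and nonzero at the zeros of $N$, at zero for $k=k_0$, and at infinity for $k=k_\infty$, respectively. Hence \eqref{eq:i1} shows that $\Delta$ is analytic in $\re s\geq0$, and \eqref{eq:i2} shows that \eqref{eq:ends} holds. Identity \eqref{eq:i3} extends to the zeros of $N$ by continuity, and it gives $\im\Delta(j\omega)<0$ for all $\omega>0$.

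Put $V=X+n\Delta$ and $U=Y+d\Delta$, so that $dV-nU=1$. By \eqref{eq:youla} and \eqref{eq:ends},
\begin{equation*}
V(0)\neq0,\quad U(0)=k_0V(0),\quad dV\to1,\quad dU\to k_\infty,
\end{equation*}
where the limits are taken as $s\to\infty$.

We claim that $V$ has no zeros in $\re s\geq0$. If $V(j\omega)=0$ with $\omega\neq0$, then $n\im\Delta=0$ there. So $n(j\omega)=0$, which contradicts $dV-nU=1$. Next, $snV$ belongs to $\mathcal{A}$, and its real part on the imaginary axis is $-\omega n^2\im\Delta$. This is nonnegative and not identically zero. Hence $\re(snV)>0$ in $\re s>0$, and the claim follows.

Thus $K=U/V$ belongs to $\mathcal{A}$ and has the prescribed values at zero and infinity. It satisfies $\im K=\im\Delta/|V|^2<0$ for $\omega>0$. Moreover, $d-nK=1/V$ and $T_K=\alpha V+\beta U=T$.

\emph{Step 3.} Let $K_*=k_\infty+(k_0-k_\infty)/(s+1)$. Since $K-K_*$ vanishes at zero and infinity, $K=K_*+sh/(s+1)^2$ for some $h\in\mathcal{A}$. For $0<\epsilon<1$, let $h_\epsilon$ be a Taylor polynomial of $h$ in the variable $(1-s)/(1+s)$ such that $\|h_\epsilon-h\|_\infty\leq\epsilon(k_0-k_\infty)$. Define the stable real-rational function
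\begin{align*}
K_\epsilon&=K_*+(1-\epsilon)\frac{sh_\epsilon}{(s+1)^2}\\
&=(1-\epsilon)K+\epsilon K_*+(1-\epsilon)\frac{s(h_\epsilon-h)}{(s+1)^2}.
\end{align*}
It has the prescribed values at zero and infinity. For $\omega>0$, the modulus of the last term is at most $\epsilon(k_0-k_\infty)\omega/(1+\omega^2)$, which equals $-\epsilon\im K_*(j\omega)$. Hence $K_\epsilon$ is SNI.

Finally, $\eta=K_\epsilon-K$ tends to zero uniformly in $\re s\geq0$ as $\epsilon\to0$, and
\begin{equation*}
d-nK_\epsilon=\frac{1-nV\eta}{V},\qquad
WT_{K_\epsilon}=\frac{WT+W\beta V\eta}{1-nV\eta}.
\end{equation*}
The functions $nV$ and $W\beta V$ are bounded in $\re s\geq0$. So, for small $\epsilon$, $K_\epsilon$ stabilizes $G$ and $\|WT_{K_\epsilon}\|_\infty<\gamma$.
\end{proof}

\begin{remark}
The lossless NI lemmas in \cite{xiong2012,liuchen} test a given system, whereas Theorem \ref{th:2} decides whether a controller exists. In contrast to the design methods in \cite{berardengo,lee,mabrok}, the test contains no unknown matrices, and its failure excludes NI controllers of every order. The matrix sizes are $\nu+1$ and $\nu$, where $\nu$ is the number of modes. For given $k_0$ and $k_\infty$, the optimal $\gamma$ is found by bisection. Lemma \ref{lem:3} and Steps 1--3 then construct a controller for any larger $\gamma$.
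\end{remark}

\begin{remark}
Applying a conformal map to a closed-loop function is familiar from gain margin optimization \cite{khargonekar}. Turning a two-sided constraint into the positivity of Hankel matrices is familiar from the Markov moment problem \cite{krein}. Both ideas apply here because, for an undamped non-gyroscopic structure, all coefficients in \eqref{eq:T} are real on the imaginary axis.
\end{remark}

\begin{example}
Place two unit masses between two walls, joined by three unit springs. The actuator and the sensor are on the first mass. Let $T_K$ be the map from a force on the second mass to the displacement of the first. Then
\begin{equation*}
n=s^2+2,\quad d=n^2-1,\quad \alpha=1,\quad \beta=0,\quad \Lambda=3/2.
\end{equation*}
Take $W=1$ and $k_\infty=0$, so that $w=\gamma^{-2}$. We find $N=n$, $X=-1$, $Y=-n$, $\tau=-1$ and $v=-1/(1+w)$. With $y=3-2k_0$, condition 1 reads $w<\min\{1,y^2\}$. Equation \eqref{eq:mu} gives
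\begin{gather*}
\mu_0=\frac12\Big(\frac{y}{y^2+w}+\frac1{1+w}\Big),\\
(\mu_1,\mu_2,\mu_3,\mu_4)=\frac{(1,\ 2,\ 5+w,\ 14+6w)}{1+w}.
\end{gather*}
Here $H_1>0$ always. For $w<1$, $H_0>0$ holds exactly when $(1+w)\mu_0>2/(3-w)$, that is, when $w<y(3-y)/(1+y)$. Over the strictly proper stabilizing NI controllers with DC gain $k_0$, we obtain
\begin{equation*}
\inf\|T_K\|_\infty=
\begin{cases}
\sqrt{\dfrac{2-k_0}{k_0(3-2k_0)}}, & 0<k_0\leq1,\\[3mm]
\dfrac{1}{3-2k_0}, & 1\leq k_0<3/2.
\end{cases}
\end{equation*}
The best value is $1$, at $k_0=1$. For the colocated compliance of the same plant, Theorem \ref{th:1} gives $4/3$, at $k_0=3/4$.
\end{example}

\section{Conclusions}
\label{sec:con}
This paper has found the best $H_\infty$ damping that NI controllers of any order can give a strictly proper lossless NI plant in two settings. For the colocated compliance of a plant of full normal rank, the optimal normalized peak is $2$, or $1/\sqrt{g(1-g)}$ under a DC gain limit $g\leq1/2$. For one control loop and a scalar channel of a non-gyroscopic structure, feasibility has been reduced to finitely many scalar inequalities and two Hankel matrices. Three questions are not settled here: the exact unnormalized value in Remark \ref{rem:unw}, non-colocated channels with several control loops, and general rational weights.

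\end{document}
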